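# Fixed thresholds are nearly optimal when difficulty is unknown: A sharp bound for two-alternative forced choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article extends the optimality theory of the drift diffusion model (DDM) to tasks whose difficulty varies unpredictably between trials. We assume two equally likely alternatives, Brownian noise, an unbiased starting point, and a drift that is constant within each trial. The distribution of difficulty is arbitrary, and Gaussian drift variability is also covered. We prove that, given any decision procedure, the fixed-threshold DDM with the same mean decision time attains at least a fraction γ of its accuracy above chance. We identify the best possible γ in terms of the Kiefer–Weiss testing problem and show that 0.975 ≤ γ < 0.982. Hence, in the absence of penalty delays, the best fixed threshold earns at least 98.75% of the maximal reward rate. We also prove that this threshold is unique, and that its performance lies on or below the optimal performance curve of the pure DDM.

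## 1. Introduction

How much can a decision maker gain by doing something more elaborate than integrating evidence to a fixed threshold? If the strength of the signal is known, the answer is nothing. Here we determine the largest possible relative gain when it is unknown.

### 1.1. Optimal decisions with known difficulty

The DDM is the continuous-time form of the sequential probability ratio test, whose optimality is due to Wald & Wolfowitz (1948; see Shiryaev, 1978, for Brownian motion). Building on this and on Edwards (1965), Bogacz, Brown, Moehlis, Holmes & Cohen (2006) established three properties of the *pure* DDM, in which the magnitude of the drift is the same on all trials:

1. With a suitable threshold, it earns at least the reward rate of any other procedure.
2. The threshold maximizing reward rate is unique.
3. At that threshold, error rate (ER) and mean decision time (DT) lie on a parameter-free *optimal performance curve*.

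Fits to behavioral data usually require the drift to vary between trials (Ratcliff, 1978), and many experiments mix difficulty levels deliberately. For variable drift, Bogacz et al. studied optimal thresholds numerically.

### 1.2. Unknown difficulty and moving thresholds

When the drift varies, the first property fails, since the optimal boundaries generally depend on time. Chernoff (1961) and Bather (1962) studied normal priors, and Ekström & Vaicenavicius (2015) characterized the boundaries for general priors. Related analyses address perceptual decisions (Drugowitsch et al., 2012; Moran, 2015) and value-based decisions (Tajima et al., 2016; Fudenberg et al., 2018). Malhotra et al. (2018) showed that the optimal boundaries may fall or rise, depending on the mixture of difficulties.

Less is known about how much this time dependence is worth. The closest earlier work is that of Boehm et al. (2020). Using dynamic programming and simulation, they found that fixed and moving thresholds earn similar reward rates in most of the environments they examined. Doerks et al. (2026) obtained sharp constants for a different comparison, between sequential and fixed-sample tests at known difficulty. We know of no earlier guarantee for fixed thresholds that holds over all distributions of difficulty.

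### 1.3. Plan of the article

Section 2 defines the decision problem. Section 3 states the main result, a sharp version of the first property for arbitrary distributions of difficulty. Section 4 extends the second and third properties, and Section 5 discusses the scope of the results. Proofs are collected in Appendix A.

## 2. Background

### 2.1. The decision problem

We choose units in which the noise has strength one, so that the accumulated evidence is

$$X_t=vt+W_t, \tag{2.1}$$

with $W$ a standard Brownian motion. Probability and expectation under drift $v$ are denoted by $P_v$ and $E_v$.

A *procedure* consists of a stopping time $\tau$ and a response $\delta=\pm1$ determined at time $\tau$. Both may depend on the whole history of $X$ and on independent randomness. We set $\delta=0$ if $\tau=\infty$. Moving thresholds, deadlines, urgency signals, and leaky or unstable integrators are all examples. For $a\ge0$, define

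$$T(a)=\tfrac12(E_a\tau+E_{-a}\tau),\qquad \varphi(a)=\tfrac12(E_a\delta-E_{-a}\delta). \tag{2.2}$$

On each trial a magnitude $a$ is drawn from a distribution $\nu$ on $[0,\infty)$, and $v=\pm a$ with equal probability. The procedure may be tailored to $\nu$ but is not told $a$.

An *environment* consists of $\nu$ and a nondecreasing, $\nu$-integrable weight $\kappa:[0,\infty)\to[0,\infty)$ with $\int_{(0,\infty)}\kappa\,d\nu>0$. The mean decision time and the *gain* of a procedure are

$$\mathrm{DT}=\int T\,d\nu,\qquad M=\int\kappa\varphi\,d\nu. \tag{2.3}$$

The weight lets us treat three standard tasks together.

*Mixed difficulties.* The correct response is the sign of $v$. Then $\kappa=1$ and $M=1-2\mathrm{ER}$, which is twice the accuracy above chance.

*Gaussian drift variability.* The correct response is $\theta=\pm1$ with equal probability, and $v=\theta A$, where $A$ is independent and normal with mean $m_A>0$ and variance $s_A^2$. Bayes' rule gives $E[\theta\mid v]=\tanh(m_Av/s_A^2)$. Thus $\kappa(a)=\tanh(m_Aa/s_A^2)$, and again $M=1-2\mathrm{ER}$.

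*Value-based choice.* The response $\delta$ pays $v\delta$ relative to a random guess. Then $\kappa(a)=a$, and $M$ is the expected payoff.

When $\kappa\le1$ we speak of an *accuracy environment* and put $\mathrm{ER}=(1-M)/2$.

### 2.2. The DDM and criteria for optimality

The DDM with threshold $z\ge0$ stops when $|X_t|=z$ and reports the sign of $X_t$. We mark its statistics with a subscript $z$. They are (Bogacz et al., 2006, Equations 2.8 and 2.9)

$$\varphi_z(a)=\tanh(az),\qquad T_z(a)=\frac za\tanh(az),\qquad T_z(0)=z^2. \tag{2.4}$$

In every environment, $\mathrm{DT}_z$ increases continuously and strictly from $0$ to $\infty$.

In accuracy environments we consider the Bayes risk, the reward rate, and the modified reward rate:

$$\mathrm{BR}=c_1\mathrm{DT}+c_2\mathrm{ER},\qquad \mathrm{RR}=\frac{1-\mathrm{ER}}{\mathrm{DT}+T_0+D+D_p\mathrm{ER}},\qquad \mathrm{RR}_m=\frac{1-\mathrm{ER}-q\,\mathrm{ER}}{\mathrm{DT}+D_{\rm total}}. \tag{2.5}$$

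Here $c_1,c_2>0$, $T_0$ is the non-decision time, $D$ is the intertrial delay, $D_p$ is a penalty delay after errors, and $q\ge0$ is the fine for an error. All delays are nonnegative, $T_0+D>0$, and $D_{\rm total}=T_0+D+D_p$.

### 2.3. The Kiefer–Weiss problem

Consider tests between drifts $-1$ and $+1$ with a prescribed error rate, and ask which is fastest when the true drift is zero. This is the symmetric Brownian form of the problem of Kiefer & Weiss (1957); see Anderson (1960), Lai (1973), and Zhitlukhin et al. (2013).

A DDM with mean duration $T(0)$ at zero drift has threshold $\sqrt{T(0)}$. Its worst relative accuracy in this problem is therefore

$$\gamma=\inf\frac{\tanh\sqrt{T(0)}}{\varphi(1)}, \tag{2.6}$$

where the infimum is over procedures with $T(0)<\infty$ and $\varphi(1)>0$. The number γ is an absolute constant, involving no environment.

## 3. The DDM relative to all other decision procedures

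### 3.1. Highest gain for a given mean decision time

**Theorem 1.** *Consider any environment and any procedure with finite mean decision time DT and gain $M$. The DDM whose threshold $z$ satisfies $\mathrm{DT}_z=\mathrm{DT}$ has gain*

$$M_z\ge\gamma M. \tag{3.1}$$

*No larger constant is valid, even for $\kappa=1$ and two levels of difficulty. Moreover,*

$$0.975\le\gamma<1/1.019<0.982. \tag{3.2}$$

The proof (Appendices A.1–A.5) separates two ways of outperforming a fixed threshold.

First, a procedure can save time on hard trials and gain accuracy on easier ones, as collapsing boundaries do. We show that this advantage is never greater than when the hard trials carry no signal at all, which is the situation of Equation 2.6.

Second, it can save time on easy trials and spend it on harder ones, as expanding boundaries do. We bound this advantage by a factor of 1.019, which is less than $1/\gamma$. The first effect therefore determines the constant.

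### 3.2. Consequences for error rate and reward

**Corollary.** *In an accuracy environment, the DDM of Theorem 1 compares with the given procedure as follows.*

*(a) Its error rate is higher by at most $(1-\gamma)/2\le0.0125$, and its Bayes risk by at most $0.0125\,c_2$.*

*(b) For $0\le q\le1$, its modified reward rate is at least $1-(1+q)(1-\gamma)/2$ times that of the procedure. In particular, when $D_p=0$ its reward rate is at least $(1+\gamma)/2\ge0.9875$ times that of the procedure.*

*(c) For $q=1$, the factor γ in (b) cannot be increased, even if the threshold is reoptimized.*

## 4. Optimal thresholds under variable drift

### 4.1. Uniqueness

A mixture of single-peaked functions can have several peaks, so uniqueness for the pure DDM does not imply uniqueness for mixed difficulties. It holds nevertheless, because extra time always has diminishing returns (Appendix A.6).

**Theorem 2.** *In every environment, $M_z$ is a strictly increasing and strictly concave function of $\mathrm{DT}_z$. In an accuracy environment, each of BR, RR and $\mathrm{RR}_m$ has exactly one optimal threshold, and no other critical point in $z>0$. For $\mathrm{RR}_m$ we assume that some threshold gives a positive value.*

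Bogacz et al. (2006) also assert uniqueness for a fourth criterion, the reward/accuracy function RA. We omit it because its optimal threshold can fail to be unique even for the pure DDM (Appendix A.8).

### 4.2. The optimal performance curve as an upper bound

**Theorem 3.** *In every accuracy environment, the threshold maximizing RR satisfies*

$$\frac{\mathrm{DT}}{D_{\rm total}}\le\left(\frac1{\mathrm{ER}\,\ln\frac{1-\mathrm{ER}}{\mathrm{ER}}}+\frac1{1-2\mathrm{ER}}\right)^{-1}. \tag{4.1}$$

*Equality holds exactly for the pure DDM, that is, when $\nu$ is concentrated at one point $a>0$ and $\kappa(a)=1$.*

The right side is the curve of Bogacz et al. (2006, Equation 5.18). They observed numerically that Gaussian drift variability lowers it. Theorem 3 proves this for all parameter values and for every mixture of difficulties (Appendix A.7).

## 5. General discussion

### 5.1. Summary

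All three optimality properties of the pure DDM have counterparts when difficulty is unknown. Exact optimality becomes optimality up to the sharp factor γ, the best threshold remains unique, and the performance curve becomes an upper bound.

Theorem 1 gives a general reason, within the present model, for the small differences found by Boehm et al. (2020). Without penalty delays or fines, no mixture of difficulties can make a well-tuned fixed threshold lose more than 1.25% of the available reward rate.

Theorem 3 bears on the finding that many participants are slower than the optimal performance curve predicts (Bogacz et al., 2010). Drift variability cannot account for this if participants use the fixed threshold that maximizes reward rate.

### 5.2. Limits and extensions

The results do not cover unequal prior probabilities, variable starting points, advance cues to difficulty, or drifts that change within a trial. Theorem 1 compares accuracies at equal time, and does not bound the ratio of times at equal accuracy. Theorem 3 concerns the best fixed threshold, not the best moving boundary. We have no closed form for γ, and we do not claim that the factors in the Corollary are sharp for $q<1$.

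## Appendix A. Mathematical details

### A.1. Reduction to bounded stopping times

Call a procedure *regular* if $\tau$ is bounded and $\delta$ is the sign of $X_\tau$, with ties broken arbitrarily. Put

$$g_a(t,x)=e^{-a^2t/2}\sinh(a|x|),\qquad h_a(t,x)=e^{-a^2t/2}\,\frac xa\sinh(ax),\qquad h_0(t,x)=x^2.$$

The likelihood ratio of $P_v$ to $P_0$ at time $t$ is $e^{vX_t-v^2t/2}$. Let $\ell$ be the local time of $X$ at zero, normalized so that $|X|-\ell$ is a $P_0$-martingale. For a regular procedure, the Itô–Tanaka formula gives

$$\varphi(a)=E_0\,g_a(\tau,X_\tau)=aE_0\int_0^\tau e^{-a^2t/2}\,d\ell_t, \tag{A.1}$$

$$T(a)=E_0\int_0^\tau e^{-a^2t/2}\cosh(aX_t)\,dt=E_0\,h_a(\tau,X_\tau). \tag{A.2}$$

In particular, $T$ is continuous in $a$.

For a general procedure,

$$\varphi(a)=E_0\big[\delta\,e^{-a^2\tau/2}\sinh(aX_\tau);\ \tau<\infty\big].$$

Let $\varphi^{(n)}$ and $T^{(n)}$ belong to the regular procedure that stops at $\tau\wedge n$. Then $T^{(n)}\le T$. By Equation A.1, $\varphi^{(n)}$ is nonnegative and nondecreasing in $n$, and by Fatou's lemma its limit is at least $\varphi$.

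It therefore suffices to prove Equation 3.1 for regular procedures with $\mathrm{DT}\le\mathrm{DT}_z$. Likewise, the infimum in Equation 2.6 may be restricted to regular procedures.

We need two further facts. The process $aX_{t/a^2}$ has drift $v/a$, so Equation 2.6 implies that every regular procedure satisfies

$$\gamma\,\varphi(a)\le\tanh\big(a\sqrt{T(0)}\big). \tag{A.3}$$

Next, let $K(m)=m\operatorname{artanh}m$. This is convex on $[0,1)$, since

$$K'(\tanh u)=u+\sinh u\cosh u,\qquad K''(m)=\frac2{(1-m^2)^2}.$$

Under $(P_a+P_{-a})/2$, Equations A.1 and A.2 show that $\tanh(a|X_\tau|)$ has mean $\varphi(a)$ and that $K(\tanh(a|X_\tau|))$ has mean $a^2T(a)$. Jensen's inequality then yields the bound of Wald (1947):

$$a^2T(a)\ge K(\varphi(a)). \tag{A.4}$$

### A.2. Speed on hard trials limits accuracy on easier trials

**Lemma 1.** *Let $0\le a\le b$ and $z>0$. If a regular procedure has $T(a)\le T_z(a)$, then $\gamma\varphi(b)\le\tanh(bz)$.*

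*Proof.* For $a=0$ this follows from Equation A.3, so let $a>0$. We use the fact that $\gamma>0$, proved independently in Appendix A.4.

*Step 1: an auxiliary stopping problem.* Define $H$ on $[0,\infty)$ by $H(T_\zeta(a))=\gamma^{-1}\tanh(b\zeta)$ for $\zeta\ge0$. Its derivative is

$$H'(T_\zeta(a))=\frac{ab}{\gamma}\left(\frac{\cosh a\zeta}{\cosh b\zeta}\right)^2\frac1{a\zeta+\sinh a\zeta\cosh a\zeta}.$$

This decreases in $\zeta$ because $b\ge a$, so $H$ is concave. Set $\mu=H'(T_z(a))>0$.

Let $R$ be a bound on the given stopping time. Among stopping times bounded by $R$, consider maximizing

$$\varphi(b)-\mu T(a)=E_0\,G(\tau,X_\tau),\qquad G=g_b-\mu h_a.$$

The function $G$ is continuous and has at most exponential growth. We use the standard facts about finite-horizon stopping of Brownian motion with such a reward (Peskir & Shiryaev, 2006, Section 2). The value function $V\ge G$ is continuous, $V(t,X_t)$ is a supermartingale, and the first entry time $\sigma$ into the closed set $S=\{V=G\}$ is optimal. Independent randomization preserves the supermartingale property, so it cannot improve on $\sigma$. The set $S$ is symmetric in $x$ and contains the line $t=R$.

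*Step 2: the optimal boundary does not expand.* We claim that

$$(t,x)\in S,\quad t\le t'\le R,\quad |x'|\ge|x|\quad\Longrightarrow\quad(t',x')\in S. \tag{A.5}$$

Monotonicity arguments of this kind are familiar in sequential testing (cf. Lai, 1973; Ekström & Vaicenavicius, 2015). For driftless Brownian motion started at $x$, the Itô–Tanaka formula gives

$$e^{a^2t/2}(V-G)(t,x)=\sup_{\rho\le R-t}E\left[b\,e^{-(b^2-a^2)t/2}\int_0^\rho e^{-b^2s/2}\,d\ell_s-\mu\int_0^\rho e^{-a^2s/2}\cosh(aX_s)\,ds\right].$$

The right side is nonnegative and nonincreasing in $t$. This proves Equation A.5 for $x'=x$.

Now let $(t,x)\in S$, and start from $(t,x')$ with $|x'|>|x|$. Let $\eta$ be the time at which $|X|$ first reaches $|x|$, truncated at $R-t$. By the case just proved, $(t+\eta,X_\eta)\in S$, so replacing a stopping time $\rho$ by $\rho\wedge\eta$ does not lower its expected reward. No local time at zero accrues up to $\eta$. Hence $V(t,x')\le G(t,x')$, and Equation A.5 follows.

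*Step 3: comparison at zero drift.* Write $T^\sigma$ and $\varphi^\sigma$ for the statistics of the regular procedure that stops at $\sigma$. Choose $\zeta$ with $T_\zeta(a)=T^\sigma(a)$. We show that

$$T^\sigma(0)\le\zeta^2. \tag{A.6}$$

If $\zeta=0$ then $\sigma=0$, so assume $\zeta>0$. Let $Y=|X_\sigma|$ and $t_*=\min\{t:(t,\zeta)\in S\}$.

If $Y<\zeta$, then Equation A.5 gives $\sigma\ge t_*$. If $Y>\zeta$, then $\sigma\le t_*$, since otherwise continuity of the path and Equation A.5 would put the process in $S$ shortly before $\sigma$.

Put $k=\zeta\tanh(a\zeta)$ and expand

$$x\sinh(ax)-k\cosh(ax)=\sum_{n\ge0}e_nx^{2n},\qquad e_n=\Big(\frac{2n}a-k\Big)\frac{a^{2n}}{(2n)!}.$$

The series vanishes at $x=\zeta$, and its coefficients change sign once, from negative to positive. Every tail $\sum_{n>j}e_n\zeta^{2n}$ with $j\ge0$ is therefore positive. It follows that

$$r(x)=\frac{x\sinh(ax)-k\cosh(ax)}{x^2-\zeta^2}=\sum_{j\ge0}\frac{x^{2j}}{\zeta^{2j+2}}\sum_{n>j}e_n\zeta^{2n}$$

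is positive and increasing on $[0,\infty)$.

Consequently $r(Y)e^{-a^2\sigma/2}$ is at least $r(\zeta)e^{-a^2t_*/2}$ when $Y>\zeta$, and at most that number when $Y<\zeta$. By Equation A.2 and the identity $E_0[e^{-a^2\sigma/2}\cosh(aY)]=1$,

$$0=a\big(T^\sigma(a)-T_\zeta(a)\big)=E_0\big[(Y^2-\zeta^2)\,r(Y)e^{-a^2\sigma/2}\big]\ge r(\zeta)e^{-a^2t_*/2}\,\big(E_0Y^2-\zeta^2\big).$$

Since $E_0Y^2=T^\sigma(0)$, this proves Equation A.6.

*Step 4: conclusion.* Equations A.3 and A.6 give $\varphi^\sigma(b)\le H(T^\sigma(a))$. By the optimality of $\sigma$ and the concavity of $H$, the original procedure satisfies

$$\varphi(b)-\mu T(a)\le H(T^\sigma(a))-\mu T^\sigma(a)\le H(T_z(a))-\mu T_z(a).$$

As $T(a)\le T_z(a)$, we obtain $\varphi(b)\le H(T_z(a))=\gamma^{-1}\tanh(bz)$. ∎

### A.3. A nondecreasing price for time

**Lemma 2.** *There is a nondecreasing function $p\ge0$ such that every regular procedure satisfies*

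$$\varphi(u)-1.019\tanh u\le p(u)\big(T(u)-T_1(u)\big)\qquad\text{for all }u\ge0. \tag{A.7}$$

*Proof.* Let $w(u)=u^2/(u+\sinh u\cosh u)$, with $w(0)=0$. Its derivative has the sign of $1-u\tanh u$. Thus $w$ has a single peak, at the root $u_1\in(1,1.2)$ of $u\tanh u=1$, and

$$w(u_1)=u_1-1/u_1<11/30.$$

Since $w(0.9)=0.3416\ldots$ and $w(1.9)=0.2762\ldots$, the set $\{w\ge0.27\}$ is an interval $[u_-,u_+]$ with $u_-<0.9$ and $u_+>1.9$. Define $p=w$ on $[0,u_-]$ and $p=0.27$ thereafter.

Equation A.7 is trivial at $u=0$. Fix $u>0$ and put

$$s=\frac{p(u)}{u^2},\qquad f(m)=m-sK(m),\qquad m_0=\tanh u,\qquad Q=\frac{\max f-f(m_0)}{m_0}.$$

By Equation A.4, $\varphi(u)-p(u)T(u)\le\max f$. Also $f(m_0)=\tanh u-p(u)T_1(u)$. It therefore suffices to show that $Q\le0.019$. Note that $f$ is concave and $f'(m_0)=1-p(u)/w(u)$.

*Case 1: $u\le u_-$.* Here $f'(m_0)=0$, so $Q=0$.

*Case 2: $u_-\le u\le u_+$.* The maximum of $f$ lies in $[m_0,1)$, where $f''\le-2s\cosh^4u$. Hence

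$$Q\le\frac{f'(m_0)^2}{4s\cosh^4u\,\tanh u}=\Big(1-\frac{0.27}{w(u)}\Big)^2\frac{B(u)}{1.08},\qquad B(u)=\frac{u^2}{\sinh u\cosh^3u}.$$

For all $u$ we have $B(u)\le\tanh u\,(1-\tanh^2u)<0.385$. For $u\le0.9$ we also have $w(u)\le w(0.9)$, so

$$Q\le0.21^2\times0.385/1.08<0.016.$$

For $u\ge0.9$, both $u/\sinh u$ and $u/\cosh^3u$ decrease, so $B(u)\le B(0.9)<0.269$. Using $w<11/30$,

$$Q\le0.264^2\times0.269/1.08<0.018.$$

*Case 3: $u>u_+$.* The maximum is at $m=\tanh y$, where $0<y<u$ and

$$y+\sinh y\cosh y=1/s=u^2/0.27. \tag{A.8}$$

Since $u>1.9$ and $w(1.9)>0.27$, we have $y>1.9$, and so $\coth y<1.05$.

We also have $y>\ln(3.5u)$. Indeed, $\ln(3.5u)<0.53u^2$ for $u\ge1.9$, so at $y=\ln(3.5u)$ the left side of Equation A.8 would be less than $0.53u^2+(3.5u)^2/4<u^2/0.27$.

Let $d=u-y>0$. Then

$$f(\tanh y)-f(m_0)=sd\tanh u-(1-sy)(\tanh u-\tanh y).$$

Since $1-sy=s\sinh y\cosh y$, this gives

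$$Q=s\left(d-\frac1{\coth y+\coth d}\right)\le s\big(d-\psi(d)\big),\qquad \psi(d)=\frac1{1.05+\coth d}.$$

The function $\psi$ is positive and increasing.

Suppose that $Q>0.0189=s\times0.07u^2$. Then $d>0.07u^2+\psi(d)$. Hence $d>0.07u^2$, and so $d>0.07u^2+\psi(0.07u^2)$. Since $d<u-\ln(3.5u)$,

$$F(u):=u-0.07u^2-\ln(3.5u)>\psi(0.07u^2). \tag{A.9}$$

The function $F$ is concave on $[1.9,\infty)$ and increasing on $[1.9,4.5]$. Also $F(6)<0.4355$ and $F'(6)=-1/150$, so its tangent at $6$ gives $F<0.446$ on $[4.5,\infty)$. Evaluating at the endpoints of each range, we obtain:

| Range of $u$ | $F(u)$ is less than | $\psi(0.07u^2)$ is greater than |
|---|---|---|
| $[1.9,\,3]$ | 0.019 | 0.19 |
| $[3,\,4.5]$ | 0.326 | 0.35 |
| $[4.5,\,\infty)$ | 0.446 | 0.458 |

Each row contradicts Equation A.9. Thus $Q\le0.0189$. ∎

### A.4. Bounds on γ

*Upper bound.* We use a triangular test of the type introduced by Anderson (1960): stop when $|X_t|=2-t/4$, and report the sign of $X_t$.

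Conditionally on $X_8$, the process $X_t/(1-t/8)$ is a Brownian motion with drift $X_8/8$ in the time variable $t/(1-t/8)$. In these coordinates the test has fixed threshold 2, so Equation 2.4 gives $E_0[\delta\mid X_8]=\tanh(X_8/4)$.

Using the identity $\tanh(x/4)\sinh x=\cosh x+1-2\cosh(x/2)$, we find

$$\varphi(1)=e^{-4}E_0[\delta\sinh X_8]=1+e^{-4}-2e^{-3}>0.91874.$$

Optional stopping and Gaussian integration by parts give

$$E_0|X_\tau|=E_0[\delta X_8]=2E_0\operatorname{sech}^2(X_8/4).$$

Since $\tau=8-4|X_\tau|$, it follows that

$$T(0)=8-\frac8{\sqrt\pi}\int_{-\infty}^\infty\chi(x)\,dx,\qquad \chi(x)=e^{-x^2}\operatorname{sech}^2x.$$

The Fourier transform $\hat\chi$ is a positive multiple of the convolution of a centered Gaussian with $\omega/\sinh(\pi\omega/2)$. Both functions are even, positive, and decreasing on $[0,\infty)$, so the same holds for $\hat\chi$. By Poisson summation,

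$$\sum_{j\ge0}\chi\Big(\frac14+\frac j2\Big)=\sum_{n\in\mathbb Z}(-1)^n\hat\chi(4\pi n)\le\hat\chi(0)=\int\chi.$$

The first five terms on the left exceed $0.88306$, $0.33992$, $0.05877$, $0.00532$ and $0.00027$. Hence $\int\chi>1.28734$ and $T(0)<2.19<1.48^2$. Therefore

$$\gamma\le\frac{\tanh1.48}{0.91874}<\frac{0.90147}{0.91874}<\frac1{1.019}.$$

*Lower bound.* For a regular procedure let $u=\sqrt{T(0)}$, so that $E_0|X_\tau|\le u$. Following Hoeffding (1960), we apply Jensen's inequality:

$$1-\varphi(1)=E_0\,e^{-|X_\tau|-\tau/2}\ge e^{-u-u^2/2}.$$

To obtain $\gamma\ge39/40=0.975$, it remains to show that

$$Z(u)=\tfrac{40}{39}\tanh u-1+e^{-u-u^2/2}\ge0\qquad(u\ge0).$$

We have $Z(0)=0$ and $Z'(u)=\big(\tfrac{40}{39}-\xi(u)\big)\operatorname{sech}^2u$, where

$$\xi(u)=(1+u)e^{-u-u^2/2}\cosh^2u,\qquad(\ln\xi)'=2\big(\tanh u-\lambda(u)\big),\qquad\lambda(u)=\frac{u(2+u)}{2(1+u)}.$$

For $u\ge\sqrt2$ we have $\lambda(u)\ge1>\tanh u$. On $[0,\sqrt2)$, the function $\operatorname{artanh}\lambda(u)-u$ starts at zero, tends to $+\infty$, and has derivative

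$$\frac{u(u^3+4u^2+2u-4)}{(2+4u+u^2)(2-u^2)}.$$

This derivative changes sign once, from negative to positive, and hence so does the function. Thus $\xi$ first increases and then decreases.

Now $\xi(0)=1$, $\xi(1.4)=1.0276\ldots$, $\xi(1.5)=1.0021\ldots$, and $\xi'(1.4)<0$, while $40/39=1.0256\ldots$. So $Z$ rises, falls, and rises again, with its only interior local minimum in $(1.4,1.5)$. On that interval $Z'>-0.0021$, and $Z(1.4)>0.0006$. The local minimum is therefore positive. This proves Equation 3.2.

### A.5. Proofs of Theorem 1 and the Corollary

*The inequality.* By Appendix A.1 we may take a regular procedure with $\mathrm{DT}\le\mathrm{DT}_z$. If $z=0$, then $\tau=0$ and $M=0$. Otherwise we replace $X_t$ by $X_{z^2t}/z$. This multiplies all drifts by $z$ and keeps the weight nondecreasing, so we may assume that $z=1$.

Put

$$\Delta(a)=T(a)-T_1(a),\qquad \Gamma(a)=\varphi(a)-\gamma^{-1}\tanh a.$$

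Since $\gamma^{-1}>1.019$, Lemma 2 gives $\Gamma\le p\Delta$ everywhere.

The function $\Delta$ is continuous and $\int\Delta\,d\nu\le0$, so there is a smallest $a_*\ge0$ with $\Delta(a_*)\le0$. By Lemma 1, $\Gamma(a)\le0$ for all $a\ge a_*$.

Let $C=\kappa(a_*)p(a_*)\ge0$, and note that $\kappa p$ is nondecreasing. There are three cases:

- If $a<a_*$, then $\Delta(a)>0$, so $\kappa\Gamma\le\kappa p\Delta\le C\Delta$.
- If $a\ge a_*$ and $\Delta(a)<0$, then again $\kappa\Gamma\le\kappa p\Delta\le C\Delta$.
- If $a\ge a_*$ and $\Delta(a)\ge0$, then $\kappa\Gamma\le0\le C\Delta$.

Integrating, we obtain

$$M-\gamma^{-1}M_1=\int\kappa\Gamma\,d\nu\le C\int\Delta\,d\nu\le0.$$

*Sharpness.* Fix a regular procedure with $\varphi(1)>0$. Let $\kappa=1$, and let $\nu$ put mass $\varepsilon$ at $a=1$ and mass $1-\varepsilon$ at $a=\varepsilon^2$.

As $\varepsilon\to0$, we have $\mathrm{DT}\to T(0)$ and $\mathrm{DT}_z\to z^2$ for each $z$. The matching threshold $z_\varepsilon$ therefore tends to $\sqrt{T(0)}$, and

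$$\frac{M_{z_\varepsilon}}M\le\frac{\varepsilon\tanh z_\varepsilon+\varepsilon^2z_\varepsilon}{\varepsilon\,\varphi(1)}\longrightarrow\frac{\tanh\sqrt{T(0)}}{\varphi(1)}.$$

The infimum of the last ratio over regular procedures is γ. This completes the proof of Theorem 1. ∎

*The Corollary.* Part (a) follows from $\mathrm{ER}=(1-M)/2$ and $M\le1$.

For (b), the two rates have the same denominator, and the numerator of $\mathrm{RR}_m$ is $\big(1-q+(1+q)M\big)/2$. If $M\le0$, the claim follows from $M_z\ge0$. If $0<M\le1$, the ratio of the rates is at least

$$\frac{1-q+(1+q)\gamma M}{1-q+(1+q)M}\ge1-\frac{(1+q)(1-\gamma)}2.$$

The statement about RR is the case $q=0$.

For (c), note that $\mathrm{RR}_m=M/(\mathrm{DT}+D_{\rm total})$ when $q=1$. In the sharpness example, let $L$ be the slope of $M_z$ against $\mathrm{DT}_z$ at $z_\varepsilon$, and set

$$D_{\rm total}=M_{z_\varepsilon}/L-\mathrm{DT}_{z_\varepsilon}.$$

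By the strict concavity proved in Appendix A.6, this delay is positive and $z_\varepsilon$ is the best threshold for it. The ratio of the rates is $M_{z_\varepsilon}/M$, which can be made arbitrarily close to γ. ∎

### A.6. Proof of Theorem 2

Fix $z>0$. In this section and the next, write

$$u=az,\qquad t=\tanh u,\qquad s=\operatorname{sech}^2u,$$

with $t/u=1$ at $u=0$, and let $\langle\cdot\rangle$ denote integration against $\nu$.

We use Chebyshev's association inequality with weight $s$. For nondecreasing functions $f,g$ of $a$ for which the integrals exist, it states that

$$\langle fgs\rangle\langle s\rangle\ge\langle fs\rangle\langle gs\rangle. \tag{A.10}$$

Since $us$ and $u^2s$ are bounded, we may differentiate in $z$ under the integral:

$$M_z'=\frac{\langle\kappa us\rangle}z,\qquad M_z''=-\frac{2\langle\kappa u^2ts\rangle}{z^2},\qquad \mathrm{DT}_z'=z\langle t/u+s\rangle,\qquad \mathrm{DT}_z''=2\langle s-uts\rangle.$$

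The slope $L(z)=M_z'/\mathrm{DT}_z'$ is positive, and

$$-\frac z2\,\frac{L'}L=\frac{\langle\kappa u^2ts\rangle}{\langle\kappa us\rangle}+\frac{\langle s\rangle-\langle uts\rangle}{\langle t/u+s\rangle}.$$

By Equation A.10 with $f=\kappa u$ and $g=ut$, the first term is at least $\langle uts\rangle/\langle s\rangle$, and hence at least $\langle uts\rangle/\langle t/u+s\rangle$. The sum is therefore positive. Thus $L'<0$, which proves strict concavity.

As $z\to0$, we have $\mathrm{DT}_z'\le2z$ while $M_z'$ stays bounded away from zero, so $L\to\infty$. As $z\to\infty$, both $L$ and $L\cdot\mathrm{DT}_z$ tend to zero, because $M_z$ is a bounded, increasing, concave function of $\mathrm{DT}_z$.

The derivative of BR has the sign of $2c_1/c_2-L$. It changes sign exactly once, from negative to positive.

Maximizing $\mathrm{RR}_m$ amounts to maximizing

$$\frac{M_z+\beta}{\mathrm{DT}_z+D_{\rm total}}$$

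with $\beta=(1-q)/(1+q)$. The same holds for RR with $\beta=1$, because $1/\mathrm{RR}+D_p=(\mathrm{DT}+D_{\rm total})/(1-\mathrm{ER})$. The derivative of this ratio has the sign of

$$N(z)=L(z)(\mathrm{DT}_z+D_{\rm total})-M_z-\beta. \tag{A.11}$$

We have $N'=L'\cdot(\mathrm{DT}_z+D_{\rm total})<0$ and $N(0+)=\infty$. Also $N(\infty)=-(\lim_{z\to\infty}M_z+\beta)$, which is negative because some threshold gives a positive rate. Hence $N$ has exactly one zero, and it is the global maximizer. ∎

### A.7. Proof of Theorem 3

Since $\mathrm{DT}_z=z^2\langle t/u\rangle$ and $M_z=\langle\kappa t\rangle$, we have

$$\frac1{L\cdot\mathrm{DT}_z}=\frac1{\langle\kappa us\rangle}+\frac{\langle s\rangle}{\langle\kappa us\rangle\langle t/u\rangle}. \tag{A.12}$$

The function $J(m)=(1-m^2)\operatorname{artanh}m$ is strictly concave on $[0,1)$, with $J(0)=0$ and $J(t)=us$. Because $0\le\kappa\le1$,

$$\langle\kappa us\rangle=\langle\kappa J(t)\rangle\le\langle J(\kappa t)\rangle\le J(M_z). \tag{A.13}$$

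Next, apply Equation A.10 with $f=\kappa u$ and $g=t/(us)=\sinh(2u)/(2u)$. This gives $M_z\langle s\rangle\ge\langle\kappa us\rangle\langle t/u\rangle$. Equation A.12 now implies

$$\frac1{L\cdot\mathrm{DT}_z}\ge\frac1{J(M_z)}+\frac1{M_z}.$$

At the threshold maximizing RR, Equation A.11 gives $L\cdot(\mathrm{DT}_z+D_{\rm total})=1+M_z$. Therefore

$$\frac{D_{\rm total}}{\mathrm{DT}_z}=\frac{1+M_z}{L\cdot\mathrm{DT}_z}-1\ge\frac1{(1-M_z)\operatorname{artanh}M_z}+\frac1{M_z}.$$

Substituting $M_z=1-2\mathrm{ER}$ yields Equation 4.1.

Equality requires equality throughout Equation A.13. The second inequality there forces $\kappa t=M_z>0$ almost surely, and the first then forces $\kappa=1$ almost surely. Hence $a$ is a positive constant. Conversely, in that case every step is an equality. ∎

### A.8. Failure of uniqueness for the reward/accuracy criterion

Let $D_p=0$. Maximizing $\mathrm{RA}=\mathrm{RR}-q\,\mathrm{ER}/D_{\rm total}$ is equivalent to maximizing

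$$\Phi_q(z)=(1-\mathrm{ER}_z)\left(q+\frac{D_{\rm total}}{\mathrm{DT}_z+D_{\rm total}}\right).$$

In a pure DDM, choose $z_1$ with $\mathrm{ER}_{z_1}=1/4$, and take $D_{\rm total}<\mathrm{DT}_{z_1}/3$. Then $\Phi_q(z_1)<\tfrac34(q+\tfrac14)$. This is below the average of $\Phi_q(0)=(1+q)/2$ and $\Phi_q(\infty)=q$, so $z_1$ is never optimal.

The function $\Phi_q$ attains a maximum on $[0,z_1]$. It also attains one on $[z_1,\infty)$, since the exponential decay of $\mathrm{ER}_z$ makes $\Phi_q$ approach its limit from above. Both maxima are continuous in $q$. The first is larger at $q=0$, and the second is larger for $q>3$. For some $q>0$ they are therefore equal, and there are two distinct optimal thresholds.
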